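# Cost-sensitive multiclass selective sampling with an unknown link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective sampling algorithms for generalized linear models take the link function as an input. We ask how many labels are needed when the learner knows only that the link is the gradient of a smooth and strongly convex function. For a fixed number $K$ of classes, dimension $d$ and margin $\epsilon$, a known link allows $\widetilde O(d^2/\epsilon^2)$ labels. With an unknown link, we show that $\widetilde\Omega(d^{(K-1)/2}/\epsilon^K)$ labels are necessary for every nontrivial cost matrix. We give an algorithm that matches this bound on every oblivious stream, up to logarithms and an additive $d^3/\epsilon^2$. The number of classes therefore enters the exponent of the dimension, although the regret stays linear in $d$. A second algorithm handles adaptive adversaries, and for two classes it recovers the known-link guarantees without using the link.

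## 1. Introduction

A selective sampler predicts on every point of a stream and chooses which labels to request. For binary labels with a linear conditional mean, Cesa-Bianchi et al. (2009) and Dekel et al. (2012) obtained small regret from few labels on adversarial streams. Agarwal (2013) extended these results to $K$ classes and general costs, with class probabilities $\nabla\Phi(W^*x)$. For fixed $K$, and apart from the points of margin at most $\epsilon$, his algorithms have regret $\widetilde O(d/\epsilon)$ and use $\widetilde O(d^2/\epsilon^2)$ labels.

These bounds depend on $\Phi$ only through two curvature constants, but the algorithms use the whole function. This might seem avoidable. In one of Agarwal's simulations the learner uses the wrong link, and its advantage over passive learning largely survives. Moreover, under the 0/1 loss and a symmetric $\Phi$, the Bayes classifier does not depend on $\Phi$ at all.

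We determine what knowledge of the link is worth. For two classes, the guarantees above can be had without it. For three or more classes they cannot, even under the 0/1 loss with symmetric links close to the softmax. The leading term of the label complexity becomes $d^{(K-1)/2}/\epsilon^K$.

The reason is as follows. A change of $W^*$ that moves one point by $\epsilon$ can move many other points by only about $\epsilon/\sqrt d$. An unknown link can cancel those small movements independently at locations that are $\epsilon/\sqrt d$ apart. About $\epsilon(\sqrt d/\epsilon)^{K-1}$ such locations fit within distance $\epsilon$ of the decision boundary, and each takes $1/\epsilon^2$ labels to check. The difficulty in matching this count is that the locations are defined through the unknown $W^*$, at a resolution $\sqrt d$ times finer than $1/\epsilon^2$ labels can reveal.

The closest general result is due to Sekhari et al. (2023). They bound the number of labels by the product of an online regression regret and an eluder dimension. An unknown link can be absorbed into their function class, but the class is then nonparametric and the first factor grows polynomially with the horizon. Our bounds are polylogarithmic in the horizon.

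Passive learning with an unknown link was studied by Kalai & Sastry (2009), and for many classes by Agarwal et al. (2014), Lam et al. (2023) and Bao et al. (2026). For a scalar unknown link, Gajjar et al. (2024) and In et al. (2026) study pool-based active regression, and Kang et al. (2026) study bandits with stochastic contexts. These works control average error or cumulative reward. A selective sampler must also certify each prediction for which it declines a label.

Several of our tools have earlier sources. The cascade of accuracy levels follows Auer (2002), and each level is an abstaining learner in the sense of Li et al. (2008). Removing a link by differencing observations is an established idea in econometrics (Ahn et al., 2018; Shi et al., 2018). We control the reuse of labels by a description length argument, as in Dwork et al. (2015). The lower bound builds a star configuration (Hanneke & Yang, 2015) from the nearly orthogonal vectors that amplify misspecification by $\sqrt d$ in Du et al. (2020) and Lattimore et al. (2020).

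Section 2 describes the model, Section 3 the algorithms and Section 4 the results. The appendices contain all proofs.

## 2. Setup and assumptions

On round $t=1,\dots,T$ the learner sees $x_t\in\mathbb R^d$, predicts $\hat y_t$ and chooses $Z_t\in\{0,1\}$. It observes the label $y_t$ only if $Z_t=1$. We identify labels with the vertices of the probability simplex $\Delta\subset\mathbb R^K$. Given $x_t$ and the past, $y_t$ has mean
$$p_t=p(x_t),\qquad p(x)=\nabla\Phi(W^*x)\in\Delta .$$
We write $\xi_t=y_t-p_t$. The stream is *oblivious* if it is fixed in advance. It is *adaptive* if $x_t$ may depend on the model and on everything before round $t$, including all labels.

Both $W^*$ and the convex function $\Phi$ are unknown. The learner knows $T$ and the constants in the following assumptions, where $u,v$ range over $\{W^*x:\|x\|\le1\}$.

**Assumption 1.** $\langle\nabla\Phi(u)-\nabla\Phi(v),u-v\rangle\ge\gamma_\ell\|u-v\|^2$.

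**Assumption 2.** $\|\nabla\Phi(u)-\nabla\Phi(v)\|\le\gamma_u\|u-v\|$.

**Assumption 3.** $\|x_t\|\le1$ and $\|W^*\|_F\le\omega$.

Put $U=\gamma_uW^*$, $\gamma=\gamma_\ell/\gamma_u\le1$ and $\Lambda=\max\{1,\gamma_u\omega\}$. For $x,x'$ in the unit ball and $z=x-x'$, the assumptions give
$$\langle p(x)-p(x'),Uz\rangle\ge\gamma\|Uz\|^2,\qquad \gamma\|Uz\|\le\|p(x)-p(x')\|\le\|Uz\|. \tag{1}$$

The cost matrix $C$ has entries in $[0,1]$, and predicting $a$ costs $\langle C_a,y_t\rangle$, where $C_a$ is its $a$th column. We discard repeated columns. We assume that $C$ is *nontrivial*, meaning that no prediction is optimal on all of $\Delta$.

Let $\mathrm{reg}(a,q)=\langle C_a,q\rangle-\min_b\langle C_b,q\rangle$, and let $\mathrm{gap}(q)$ be the difference between the two smallest expected costs at $q$. The quantities of interest are
$$R_T=\sum_t\mathrm{reg}(\hat y_t,p_t),\qquad N_T=\sum_tZ_t,\qquad T_\epsilon=\sum_t\mathbb 1\{\mathrm{gap}(p_t)\le\epsilon\}.$$

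Let $\rho(q)$ be the distance from $q$ to $\{q'\in\Delta:\mathrm{gap}(q')=0\}$, and let $\Delta_\alpha=\{q\in\Delta:\rho(q)\le4\alpha\}$. The upper bounds use the geometry of the costs only through the next lemma.

**Lemma 1.** *Let $q,q'\in\Delta$.*

*(a) If $\|q-q'\|<\rho(q')$, then $q$ and $q'$ have the same unique optimal prediction.*

*(b) If $a$ is optimal at $q'$ and $\|q-q'\|\le\epsilon/\sqrt K$, then $\mathrm{reg}(a,q)\le\epsilon\,\mathbb 1\{\mathrm{gap}(q)\le\epsilon\}$.*

*(c) For $0<w\le\alpha\le1$, the set $\Delta_\alpha$ can be partitioned into at most $c_K\alpha w^{1-K}$ sets of diameter at most $w$, where $c_K$ depends only on $K$.*

For a matrix $V$ we write $\|V\|_A^2=\mathrm{tr}(VAV^T)$, so that
$$\|Vz\|\le\|V\|_A\|z\|_{A^{-1}}. \tag{2}$$
The notation $\widetilde O$ hides constants depending on $K,\gamma,\Lambda$, and powers of $\log(dT/\epsilon)$ whose degree depends on $K$.

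## 3. Selective sampling without the link

Fix $\epsilon\in(0,1]$. Let $L=\lceil\log_2(\sqrt K/\epsilon)\rceil$, $\alpha_l=2^{-l}$ and $\delta=1/(3LT)$. We run $L$ estimators, of which the $l$th either abstains or returns an estimate of $p_t$ that is meant to have error at most $\alpha_l$.

**Algorithm 1.** On round $t$, present $x_t$ to the estimators $l=1,2,\dots$ in turn, until one of the following occurs.

1. Estimator $l$ returns $\hat p$, and $\rho(\hat p)>\alpha_l$ or $l=L$. Predict optimally for $\hat p$ and do not query.
2. Estimator $l$ abstains. Predict with the exponential weights forecaster of Appendix A.3 and query $y_t$. Give the label to that forecaster and to estimator $l$ only.

We now describe one estimator, with accuracy $\alpha$. A round on which it abstains is called *labelled*. Each labelled round owns a bucket with room for $m=\lceil2K\alpha^{-2}\log(2KT/\delta)\rceil$ labels.

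**Algorithm 2.** On input $x_t$, a *closeness rule* marks some of the earlier labelled rounds.

1. If a marked round has a full bucket, return the average of that bucket.
2. Otherwise abstain. Put $y_t$ in the bucket of every marked round, open an empty bucket for $t$, and update the rule.

The rule is *sound* on a run if it marks $r$ on round $t$ only when $\|U(x_t-x_r)\|\le\alpha/4$. We give two rules. Each has a resolution $h$ and uses an $(h/2)$-net $\mathcal N$ of $\{V\in\mathbb R^{K\times d}:\|V\|_F\le\Lambda\}$, with $|\mathcal N|\le(1+4\Lambda/h)^{Kd}$. Neither rule estimates $\Phi$.

### 3.1. The pair rule for oblivious streams

Set
$$\eta=\frac1{4+2\log(1/\delta)},\qquad E=\Big\lceil\frac{2d}\eta\log\Big(1+\frac{256\Lambda^2T}{\alpha^2}\Big)\Big\rceil,\qquad h=\frac{\gamma\alpha}{44\sqrt E},$$
$$n=\Big\lceil\frac2{h^2}\log\frac{2(T+1)^{3E+1}|\mathcal N|^2}{\delta}\Big\rceil .$$
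The rule keeps a matrix $A$, initially $(\alpha/8\Lambda)^2I$. It marks $r$ on round $t$ if $\|x_t-x_r\|_{A^{-1}}\le1$.

For a pair $r<s$ of labelled rounds, write $z=x_s-x_r$ and $Dy=y_s-y_r$, and define $Dp$ and $D\xi$ likewise. The *batch* of $V\in\mathcal N$, if it exists, is the lexicographically first set of $n$ disjoint pairs that all satisfy
$$\|Vz\|\le2h\qquad\text{and}\qquad\|z\|_{A^{-1}}>1 . \tag{3}$$
For a batch $P$, let $\langle\cdot,\cdot\rangle_P$ be the inner product averaged over its pairs, with norm $\|\cdot\|_P$. The batch is *quiet* if
$$\langle Dy,V'z\rangle_P\le4h\|V'z\|_P\qquad\text{for all }V'\in\mathcal N .$$

After each labelled round, the rule looks for a quiet batch. If there is one, it takes the first, draws *one* of its pairs uniformly at random, and sets
$$A\leftarrow A+\eta\,zz^T/\|z\|^2_{A^{-1}}. \tag{4}$$
Using a single pair limits what an update reveals about the labels to $O(\log T)$ bits.

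### 3.2. The cell rule for adaptive streams

Set
$$h=\frac{\gamma\alpha}{230\sqrt{d\log(1+2T)}},\qquad J=\big\lceil(2\sqrt K+2)^Kc_K\alpha(\gamma h)^{1-K}\big\rceil,$$
$$B=K(d+J)\log(1+2T)+2K\log(K|\mathcal N|/\delta)+\Lambda^2(1+J).$$
Let $\theta=\sqrt B+2h\sqrt{N'}$, where $N'$ is the current number of labelled rounds.

Partition $\mathbb R^K$ into a grid of cubes of diameter $h$. For $V\in\mathcal N$, group the labelled rounds $s$ by the cube containing $Vx_s$. Let $\tilde x_s$ be $x_s$ minus the mean of its group, and let $S_V=\sum_s\tilde x_s\tilde x_s^T$. Call $V$ *admissible* if it has at most $J$ groups and
$$\sum_s\langle y_s,V'\tilde x_s\rangle\le\theta\,(\|V'\|_{S_V}+\theta)\qquad\text{whenever }\|V'\|_F\le\Lambda. \tag{5}$$
The rule marks $r$ on round $t$ if $\|x_t-x_r\|_{(I+S_V)^{-1}}\le\gamma\alpha/(20\theta)$ for some admissible $V$.

## 4. Main results and their consequences

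**Theorem 1.** *Under Assumptions 1–3, on every oblivious stream, Algorithm 1 with the pair rule satisfies*
$$\mathbb E R_T\le3\epsilon T_\epsilon+\widetilde O\Big(\frac d\epsilon+\frac1{\epsilon^{K-1}}\Big),\qquad \mathbb E N_T=\widetilde O\Big(\frac{d^{(K-1)/2}}{\epsilon^K}+\frac{d^3}{\epsilon^2}\Big).$$

**Theorem 2.** *Under Assumptions 1–3, on every adaptive stream, Algorithm 1 with the cell rule satisfies*
$$\mathbb E R_T\le3\epsilon\,\mathbb ET_\epsilon+\widetilde O\Big(\frac d\epsilon+\frac1{\epsilon^{K-1}}\Big),\qquad \mathbb E N_T=\widetilde O\Big(\frac{d^{(K+1)/2}}{\epsilon^K}+\frac{d^2}{\epsilon^2}\Big).$$

For $K=2$, Theorem 2 gives regret $3\epsilon\,\mathbb ET_\epsilon+\widetilde O(d/\epsilon)$ with $\widetilde O(d^2/\epsilon^2)$ labels. These are the orders that Agarwal (2013) obtains with the link known. The next theorem rules this out for every $K\ge3$. Let $\pi$ denote the softmax map, and put
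$$Q=\frac1{\epsilon^K}\Big(\frac d{\log(d/\epsilon)}\Big)^{(K-1)/2}.$$

**Theorem 3.** *For every nontrivial $C$ there are positive constants $c,\gamma_\ell,\gamma_u,\omega$ with the following property. Let $\epsilon\le c$, $d\ge c^{-1}\log(d/\epsilon)$ and $T\ge1$. There are a fixed stream and finitely many models satisfying Assumptions 1–3, all with $T_\epsilon=0$, such that every learner has, in one of these models,*
$$\mathbb EN_T\ge cQ\qquad\text{or}\qquad\mathbb ER_T\ge\frac\epsilon8\Big\lfloor\frac T{\epsilon^2Q}\Big\rfloor .$$
*In each model, $\Phi$ is invariant under permutations of the classes, and $\sup_v\|\nabla\Phi(v)-\pi(v)\|\le c^{-1}\epsilon\sqrt{\log(d/\epsilon)/d}$.*

**The minimax label complexity.** Take the parameters of Theorem 3, and let $T$ be at least a sufficiently large polynomial in $d/\epsilon$. Consider learners with expected regret at most $\sqrt T$ on all oblivious instances with $T_\epsilon=0$. The learner of Theorem 1 is one of them, and by Theorem 3 each of them needs $cQ$ labels. Their optimal worst-case label complexity is therefore
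$$\widetilde\Theta\big(d^{(K-1)/2}/\epsilon^K\big)$$
whenever $\epsilon^{K-2}\le d^{(K-7)/2}$. This condition always holds for $K\ge7$, and it holds at small margins for every $K\ge3$.

**Simple costs do not help.** Theorem 3 covers cost matrices with only two distinct columns. It also covers the 0/1 loss. There, symmetry of $\Phi$ makes $\arg\max_i(W^*x)_i$ a Bayes classifier in every model, so the link is costly to ignore even though the optimal rule does not involve it. The proof allows the learner to see the whole stream in advance.

**Regret and labels separate.** In the regret bound, the unknown link adds a term that does not grow polynomially with $d$. In the label complexity, it raises $d$ to a power proportional to $K$.

## 5. Discussion

Our bounds are statistical. The algorithms enumerate exponentially large sets, and we do not know whether the same rates are attainable in polynomial time. Two gaps also remain for $K\ge3$. The term $d^3/\epsilon^2$ can dominate when $K\le6$, and on adaptive streams the leading terms of our bounds differ by a factor of $d$. Finally, the hard links have bounded second derivatives but large higher ones, so further smoothness may lower the exponents.

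## A. Proofs of the upper bounds

The argument has three parts. Lemma 2 shows that a sound rule gives accurate estimates, and that many abstentions produce many pairs of nearby points which the rule failed to mark. Propositions 1 and 2 show that each rule is sound and cannot miss many such pairs. Soundness comes from (1): if label differences are nearly uncorrelated with every linear function of the feature differences, then $U$ is small on those differences, whatever the link. Finally, Lemma 4 bounds the regret on queried rounds, independently of the rule.

### A.1. Properties of the buckets

Fix one estimator and let $N$ be its total number of labelled rounds. A pair $r<s$ of labelled rounds is *unresolved* if $r$ was not marked on round $s$.

**Lemma 2.** *(a) There is an event of probability at least $1-\delta$ on which soundness implies that every returned estimate satisfies $\|\hat p-p_t\|\le\alpha$.*

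*(b) For any partition of the labelled rounds into at most $J'$ groups, there are $\nu$ disjoint unresolved pairs, each within one group, with $N\le(m+1)J'+2\nu$.*

*Proof.* Whether $y_s$ enters a given bucket is decided before $y_s$ is drawn. Each coordinate of the total noise in a bucket is thus a martingale with at most $m$ nonzero increments, each in a predictable interval of length one. By the Azuma–Hoeffding inequality, it exceeds $m\alpha/(2\sqrt K)$ in absolute value with probability at most $2e^{-m\alpha^2/(2K)}\le\delta/(KT)$.

Hence, with probability at least $1-\delta$, the average noise in every full bucket has norm at most $\alpha/2$. If the bucket of $r$ is used on round $t$, then soundness and (1) place $p_t$, and $p_s$ for every $s$ in the bucket, within $\alpha/4$ of $p_r$. This proves (a).

For (b), take a maximal family of disjoint unresolved pairs within groups. Among the leftover rounds of a group, the earliest was marked on all the others, so its bucket received all their labels. Each group therefore has at most $m+1$ leftover rounds. □

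### A.2. Analysis of the two closeness rules

Let $\hat U\in\mathcal N$ be a nearest point to $U$. For every difference $z$ of two inputs,
$$\|(U-\hat U)z\|\le h. \tag{6}$$

**Proposition 1.** *Run Algorithm 2 with the pair rule on a fixed sequence of at most $T$ inputs with independent labels. With probability at least $1-3\delta$, all returned estimates have error at most $\alpha$, and, if every input has $p(x)\in\Delta_\alpha$,*
$$N=\widetilde O\big(d^{(K-1)/2}\alpha^{-K}+d^3\alpha^{-2}\big).$$

*Proof.* **Number of updates.** Each update (4) multiplies $\det A$ by $1+\eta\ge e^{\eta/2}$. By (3), it adds a matrix of operator norm at most $4$. The determinant thus grows by a factor of at most $(1+256\Lambda^2T/\alpha^2)^d$ in total, so there are at most $E$ updates.

**Noise.** The *transcript* of a run lists the time and the chosen pair of each update. There are at most $(T+1)^{3E}$ transcripts. Since the inputs are fixed, the transcript determines every value of $A$, every mark and every bucket size. It therefore determines the labelled rounds and all batches. Consequently, every batch of every run belongs to a deterministic family of at most $(T+1)^{3E+1}|\mathcal N|$ sets of $n$ disjoint pairs.

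Fix $P$ in this family and $V'\in\mathcal N$. Then $n\langle D\xi,V'z\rangle_P$ is a sum of $2n$ independent centered terms. A term $\langle\xi_s,v\rangle$ has range at most $\sqrt2\|v\|$, so the squared ranges sum to at most $4n\|V'z\|_P^2$. By Hoeffding's inequality,
$$|\langle D\xi,V'z\rangle_P|\le h\|V'z\|_P \tag{7}$$
fails with probability at most $2e^{-nh^2/2}$. By the choice of $n$, (7) holds for all such $P$ and $V'$ with probability at least $1-\delta$. This event involves only the labels. Fix labels for which it holds, so that only the draws of pairs remain random.

**The batch of $\hat U$ is quiet whenever it exists.** Each of its pairs has $\|Dp\|\le\|Uz\|\le3h$, by (1), (3) and (6). The claim follows from Cauchy–Schwarz and (7).

**On a quiet batch, $U$ is small.** Let $P$ be any quiet batch and put $u=\|Uz\|_P$. Quietness and (7), both with $V'=\hat U$, give $\langle Dp,\hat Uz\rangle_P\le5h(u+h)$. By (1) and (6),
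$$\gamma u^2\le\langle Dp,Uz\rangle_P\le5h(u+h)+hu .$$
If $u\ge h$, the right side is at most $11hu$. In either case,
$$\|Uz\|_P\le11h/\gamma. \tag{8}$$

**Soundness.** Initially $\|U\|_A^2\le\alpha^2/64$. The $i$th update increases $\|U\|_A^2$ by $X_i=\eta\|Uz\|^2/\|z\|_{A^{-1}}^2$. By (3) and (2),
$$X_i\le\eta\|Uz\|^2\qquad\text{and}\qquad X_i\le\eta\|U\|_A^2, \tag{9}$$
where $A$ is the matrix before the update. Let $Y_i=\min\{1,16X_i/(\eta\alpha^2)\}$, with $Y_i=0$ if there is no $i$th update.

The pair is uniform in a quiet batch. By (8) and (9), the conditional mean of $Y_i$ is at most $16\cdot121h^2/(\gamma\alpha)^2=1/E$. Since $e^y\le1+2y$ on $[0,1]$, we get $\mathbb E\exp(\sum_{i\le E}Y_i)\le e^2$. With probability at least $1-\delta$, it follows that
$$\sum_iY_i\le2+\log(1/\delta)=1/(2\eta).$$

On this event, suppose that $\|U\|_A^2\le\alpha^2/16$ before each of the first $i$ updates. Then (9) gives $X_j=\eta\alpha^2Y_j/16$ for $j\le i$. After the $i$th update we therefore have $\|U\|_A^2\le\alpha^2/64+\alpha^2/32<\alpha^2/16$. By induction, $\|U\|_A\le\alpha/4$ throughout. The rule is sound by (2), and Lemma 2(a) gives accuracy.

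**Number of labels.** Apply Lemma 1(c) with $w=\gamma h$, and group the labelled rounds by the part containing $p_s$. Take the $\nu$ pairs of Lemma 2(b). Each has $\|Uz\|\le h$ by (1), and hence $\|\hat Uz\|\le2h$.

Charge a pair $r<s$ to the matrix $A$ in force at the start of round $s$. Being unresolved, the pair satisfies (3) for this $A$ and $V=\hat U$. As soon as $n$ pairs are charged to one matrix, $\hat U$ has a batch. That batch is quiet, so the matrix is updated at the end of the round. Thus $\nu\le n(E+1)$, and
$$N\le(m+1)c_K\alpha(\gamma h)^{1-K}+2n(E+1).$$
It remains to substitute $m=\widetilde O(\alpha^{-2})$, $E=\widetilde O(d)$, $1/h=\widetilde O(\sqrt d/\alpha)$ and $n=\widetilde O(d^2/\alpha^2)$. □

On an adaptive stream, $x_s$ can depend on $\xi_r$, and (7) may fail. The cell rule allows for this by paying for one free parameter per group. We use the following form of Theorem 1 of Abbasi-Yadkori et al. (2011). Let $\phi_s$ be predictable vectors, let $\zeta_s$ be conditionally centered and 1-sub-Gaussian, and let $G_t=I+\sum_{s\le t}\phi_s\phi_s^T$. Then, with probability at least $1-\delta'$, for all $t$,
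$$\Big\|\sum_{s\le t}\zeta_s\phi_s\Big\|^2_{G_t^{-1}}\le\log\det G_t+2\log(1/\delta'). \tag{10}$$

**Proposition 2.** *Run Algorithm 2 with the cell rule on at most $T$ adaptively chosen inputs. With probability at least $1-2\delta$, all returned estimates have error at most $\alpha$, and, if every input has $p(x)\in\Delta_\alpha$,*
$$N=\widetilde O\big(d^{(K+1)/2}\alpha^{-K}+d^2\alpha^{-2}\big).$$

*Proof.* **Noise.** Fix $V\in\mathcal N$ and number its groups in order of appearance. For a labelled round $s$ in group $j\le J$, put $\phi_s=(x_s,e_j)\in\mathbb R^{d+J}$. Put $\phi_s=0$ on all other rounds. These vectors are predictable, and $\det G_t\le(1+2T)^{d+J}$.

Apply (10) to each coordinate of $\xi_s$ and each $V$, with $\delta'=\delta/(K|\mathcal N|)$. With probability at least $1-\delta$, for every $V$ and $t$, the left sides of (10) for the $K$ coordinates sum to at most $B$.

Suppose that $V$ currently has at most $J$ groups, with means $\bar x_j$, and let $\|V'\|_F\le\Lambda$. Then $V'\tilde x_s=\Theta\phi_s$ for $\Theta=(V',-V'\bar x_1,-V'\bar x_2,\dots)$, padded with zero columns. We have $\|\Theta\|_F^2\le\Lambda^2(1+J)\le B$, so $\|\Theta\|_{G_t}^2\le\|V'\|_{S_V}^2+B$. By Cauchy–Schwarz,
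$$\Big|\sum_s\langle\xi_s,V'\tilde x_s\rangle\Big|\le\sqrt B\,\|V'\|_{S_V}+B. \tag{11}$$

**Soundness.** Within a group $g$, (1) gives
$$\sum_{s\in g}\langle p_s,U\tilde x_s\rangle=\frac1{|g|}\sum_{\substack{r,s\in g\\ r<s}}\langle p_s-p_r,U(x_s-x_r)\rangle\ge\gamma\sum_{s\in g}\|U\tilde x_s\|^2 .$$
For admissible $V$, sum this over groups and apply (5) and (11) with $V'=U$. We get $\gamma\|U\|_{S_V}^2\le2\theta(\|U\|_{S_V}+\theta)$, which implies $\|U\|_{S_V}\le4\theta/\gamma$. Since $\|U\|_F\le\theta$, it follows that $\|U\|_{I+S_V}\le5\theta/\gamma$. The rule is sound by (2), and Lemma 2(a) gives accuracy.

**$\hat U$ is always admissible.** Assume that all inputs have $p(x)\in\Delta_\alpha$, and apply Lemma 1(c) with $w=\gamma h$. On each part, the vectors $\hat Ux$ form a set of diameter at most $2h$, which meets at most $(2\sqrt K+2)^K$ cubes. So $\hat U$ has at most $J$ groups.

Within one of these groups, the vectors $p_s$ differ by at most $2h$, by (1) and (6), and the vectors $\tilde x_s$ sum to zero. Therefore $\sum_s\langle p_s,V'\tilde x_s\rangle\le2h\sqrt{N'}\|V'\|_{S_{\hat U}}$. Adding (11) gives (5).

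**Number of labels.** Apply Lemma 2(b) to the groups of $\hat U$. Order the pairs by their later round, let $z_1,\dots,z_\nu$ be their differences, and put $M_i=I+\frac12\sum_{j\le i}z_jz_j^T$.

A pair within a group satisfies $\frac12zz^T\preceq\tilde x_r\tilde x_r^T+\tilde x_s\tilde x_s^T$. As the pairs are disjoint, $M_{i-1}\preceq I+S_{\hat U}$ at the start of the later round of pair $i$. That pair is unresolved, so
$$\|z_i\|^2_{M_{i-1}^{-1}}>\sigma,\qquad\text{where }\sigma=\frac{(\gamma\alpha)^2}{400(2B+8h^2N)}\le1 .$$
Hence $e^{\nu\sigma/4}\le(1+\sigma/2)^\nu\le\det M_\nu\le(1+2T)^d$, and
$$N\le(m+1)J+\frac{3200\,d\log(1+2T)}{(\gamma\alpha)^2}\,(2B+8h^2N).$$
The coefficient of $N$ on the right is $25600/230^2<1/2$. Rearranging, and using $B=\widetilde O(d+J)$ and $J=\widetilde O(d^{(K-1)/2}\alpha^{2-K})$, gives the claim. □

### A.3. Regret on the queried rounds

The forecaster is built on a finite class of predictors. We defer its construction to Appendix C.

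**Lemma 3.** *There is a class $\mathcal F$ of predictors, not depending on $\Phi$ or $W^*$, with $\log|\mathcal F|=\widetilde O(d+\epsilon^{2-K})$ and the following property. For every model satisfying Assumptions 1–3, some $f^\circ\in\mathcal F$ has*
$$\mathrm{reg}(f^\circ(x),p(x))\le\epsilon\,\mathbb 1\{\mathrm{gap}(p(x))\le\epsilon\}\qquad\text{for all }\|x\|\le1 .$$

The forecaster predicts $f(x_t)$, with $f$ drawn from the distribution
$$w_t(f)\propto\exp\Big(-\frac\epsilon2\sum_{s<t}Z_s\langle C_{f(x_s)},y_s\rangle\Big).$$
Let $R'$ be its expected regret on the queried rounds. Let $T'$ be the expected number of queried rounds with gap at most $\epsilon$.

**Lemma 4.** $R'\le3\epsilon T'+4\epsilon^{-1}\log|\mathcal F|$.

*Proof.* Let $a_t$ be optimal at $p_t$, and put $g_t(f)=Z_t\langle C_{f(x_t)}-C_{a_t},y_t\rangle\in[-1,1]$. These losses generate the same weights $w_t$. The usual potential argument, with $e^{-u}\le1-u+u^2$ for $u\ge-1$, gives
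$$\sum_t\mathbb E_{f\sim w_t}g_t(f)\le\sum_tg_t(f^\circ)+\frac2\epsilon\log|\mathcal F|+\frac\epsilon2\sum_t\mathbb E_{f\sim w_t}g_t(f)^2 .$$
Moreover,
$$g_t(f)^2\le Z_t\mathbb 1\{f(x_t)\ne a_t\}\le Z_t\big(\mathbb 1\{\mathrm{gap}(p_t)\le\epsilon\}+\mathrm{reg}(f(x_t),p_t)/\epsilon\big).$$
Both $Z_t$ and $w_t$ are determined before $y_t$ is drawn. Taking expectations yields
$$R'\le\epsilon T'+2\epsilon^{-1}\log|\mathcal F|+\epsilon T'/2+R'/2,$$
and the lemma follows. □

### A.4. Proofs of Theorems 1 and 2

For Theorem 1, draw in advance an independent label for every round and every estimator. When an estimator abstains, reveal its own label. At most one estimator abstains on a round, so the law of the run is unchanged.

The inputs of estimator $l$ depend only on the stream and on the labels and random draws of estimators $1,\dots,l-1$. Conditionally on these, Proposition 1 applies to estimator $l$. For Theorem 2, Proposition 2 applies directly. In both cases, the conclusions hold for all $L$ estimators with probability at least $1-1/T$. The complementary event contributes at most $1$ to each of $\mathbb ER_T$ and $\mathbb EN_T$.

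On the good event, every input of estimator $l$ has $p_t\in\Delta_{\alpha_l}$. For $l=1$, this holds because $\Delta_{1/2}=\Delta$. For $l>1$, the previous estimator returned some $\hat p$ with $\rho(\hat p)\le\alpha_{l-1}$, so $\rho(p_t)\le2\alpha_{l-1}=4\alpha_l$. Summing the bounds of the propositions over $l$ gives the label bounds.

On an unqueried round, the regret is at most $\epsilon\,\mathbb 1\{\mathrm{gap}(p_t)\le\epsilon\}$. This follows from Lemma 1(a) if $\rho(\hat p)>\alpha_l$, and from Lemma 1(b) if $l=L$. Adding the bound of Lemma 4 gives the regret bounds. □

## B. Proof of Theorem 3

We construct a base model and $M$ alternatives on $M$ points. Alternative $i$ changes the optimal prediction at point $i$, and has exactly the same label distribution as the base model at every other point.

All constants below depend only on $C$. Put $\mu=\sqrt{8K\log(d/\epsilon)/d}$. By taking $c$ small, we may assume that $d\ge2K$, and that $\epsilon$ and $\mu$ are below any prescribed constant.

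**A piece of the boundary.** We work in the affine hull of $\Delta$. Two predictions tie either on a hyperplane or nowhere. Since $C$ is nontrivial, two interior points have different unique optimal predictions. A generic segment between two such points avoids all intersections of distinct tie hyperplanes. It thus contains a point $q^\circ$, lying on just one tie hyperplane $\Gamma$, at which the optimal prediction changes.

Take a closed ball $\mathcal B$ around $q^\circ$ that lies in the interior of $\Delta$ and meets no other tie hyperplane. Some prediction $a$ is optimal on one half of $\mathcal B$, and some $b\ne a$ on the other. On $\mathcal B$, each absolute difference of two expected costs is either bounded away from zero or a positive multiple of $\mathrm{dist}(q,\Gamma)$. Hence $\mathrm{gap}(q)\ge\kappa\,\mathrm{dist}(q,\Gamma)$ on $\mathcal B$, for some $\kappa>0$.

Let $H$ be the subspace of vectors whose coordinates sum to zero, and let $\Pi$ be the orthogonal projection onto it. Put $\Phi_0(v)=\log\sum_ie^{v_i}$. The map $\pi=\nabla\Phi_0$ is 1-Lipschitz, commutes with permutations, and is a diffeomorphism from $H$ onto the interior of $\Delta$. Set
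$$\omega_0=1+\max_{q\in\mathcal B}\|\pi^{-1}(q)\|,\qquad\omega=\sqrt{2K}\,\omega_0,\qquad\lambda=e^{-2\omega}/K .$$
On the ball of radius $\omega$ in $H$, every coordinate of $\pi$ is at least $\lambda$. The quadratic form $u^T\nabla^2\Phi_0u$ is the variance of the coordinates of $u$ under $\pi$. On this ball, it therefore lies between $\lambda\|u\|^2$ and $\|u\|^2$ for $u\in H$.

**A packing.** Let $r=c_1\epsilon\mu$, where $c_1$ is chosen below. Consider the points of $\mathcal B$ on the side of $a$ whose distance from $\Gamma$ lies in $[2\epsilon/\kappa,3\epsilon/\kappa]$. They form a set of volume $\Omega(\epsilon)$. Remove the points having two coordinates within $r$ of each other. These have volume $O(r)$, which is at most half of the total when $\mu$ is small.

One of the $K!$ orderings of the coordinates retains volume $\Omega(\epsilon)$. A maximal $r$-separated subset of that part has $\Omega(\epsilon r^{1-K})=\Omega(\epsilon^2Q)$ points. Since $\epsilon^2Q\ge2$, we can select points $q_1,\dots,q_M$ from it with
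$$c_2\epsilon^2Q\le M\le\epsilon^2Q\le(d/\epsilon)^K .$$

All $K!M$ permuted copies of these points are $r$-separated. Indeed, if two copies have different orderings, some difference of two coordinates is at least $r$ in one and at most $-r$ in the other. Since $\pi$ is 1-Lipschitz, the permuted copies of the vectors $v_j=\pi^{-1}(q_j)$ are also $r$-separated.

Let $q_j'\in\mathcal B$ be the reflection of $q_j$ in $\Gamma$, and put $v_j'=\pi^{-1}(q_j')$. Then $\|v_j'-v_j\|\le c_3\epsilon\le1$, where $c_3$ depends only on $\mathcal B$ and $\kappa$.

**Points and weights.** There are unit vectors $u_1,\dots,u_M\in\mathbb R^{d-K}$ with $|\langle u_i,u_j\rangle|\le\mu$ for $i\ne j$. Indeed, for normalized random sign vectors, the probability that some pair fails is less than $M^2e^{-(d-K)\mu^2/2}\le1$. Define
$$x^{(j)}=\frac{(v_j/\omega_0,\ u_j)}{\sqrt2},\qquad W_0=\sqrt2\,\big(\omega_0\Pi,\ 0\big),\qquad W_i=\sqrt2\,\big(\omega_0\Pi,\ (v_i'-v_i)u_i^T\big).$$
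These satisfy Assumption 3, and the matrices map into $H$. We have $W_0x^{(j)}=v_j$ and $W_ix^{(i)}=v_i'$. For $j\ne i$, we have $W_ix^{(j)}=v_j+e_{ij}$ with $\|e_{ij}\|\le c_3\epsilon\mu$.

**Links.** Put $g_{ij}=\pi(v_j)-\pi(v_j+e_{ij})\in H$, so that $\|g_{ij}\|\le c_3\epsilon\mu$. Fix a smooth function $\chi$ on $H$ that equals $1$ on the ball of radius $1/6$ and vanishes outside the ball of radius $1/3$. With $\tau$ ranging over the permutation matrices, define
$$\Phi_i(v)=\Phi_0(v)+\sum_\tau\sum_{j\ne i}\langle g_{ij},\tau\Pi v-v_j\rangle\,\chi\Big(\frac{\tau\Pi v-v_j}r\Big).$$
This function is symmetric. The added terms have disjoint supports, all contained in $\{\|\Pi v\|\le\omega\}$. For a constant $c_\chi$, each term has its gradient in $H$ with norm at most $c_\chi\|g_{ij}\|$, and has Hessian of norm at most $c_\chi\|g_{ij}\|/r$.

Choose $c_1=\max\{12c_3,\ 2c_\chi c_3/\lambda\}$. Then
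$$\|\nabla^2\Phi_i-\nabla^2\Phi_0\|\le\lambda/2,\qquad\|\nabla\Phi_i-\pi\|\le c_\chi c_3\epsilon\mu\le\lambda/2. \tag{12}$$
So $\Phi_i$ is convex, its gradient takes values in $\Delta$, and Assumptions 1 and 2 hold with $\gamma_\ell=\lambda/2$ and $\gamma_u=2$. Inequality (12) also gives the stated closeness to the softmax.

Model $i$ is the pair $(W_i,\Phi_i)$, for $i=0,\dots,M$. In model $0$, the label distribution at $x^{(j)}$ is $q_j$, where $a$ is optimal with gap at least $2\epsilon$. For $i\ge1$ and $j\ne i$, we have $\|e_{ij}\|\le r/12$, so
$$\nabla\Phi_i(W_ix^{(j)})=\pi(v_j+e_{ij})+g_{ij}=q_j .$$

At $x^{(i)}$, model $i$ has a label distribution $q_i''$ within $O(\epsilon\mu)$ of $q_i'$. Every other prediction costs at least $2\epsilon$ more than $b$ at $q_i'$, and hence more than $\epsilon$ more at $q_i''$. All gaps in all models therefore exceed $\epsilon$. Also,
$$\mathrm{KL}(q_i\,\|\,q_i'')\le(2/\lambda)\|q_i-q_i''\|^2\le c_4\epsilon^2 .$$

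**Testing.** Let the stream cycle through $x^{(1)},\dots,x^{(M)}$. Suppose that $\mathbb E_0N_T<cQ$ in model $0$, where $c\le c_2/(2c_4)$. Then some point $x^{(i)}$ is queried at most $cQ/M\le1/(2c_4\epsilon^2)$ times in expectation.

The label distributions of models $0$ and $i$ differ only at this point of the stream. By the chain rule, the laws of the interaction satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\mathcal G$ be the event that the learner predicts $a$ on at least half of the occurrences of $x^{(i)}$. Then $\mathbb P_0(\mathcal G^c)+\mathbb P_i(\mathcal G)\ge1/2$. The regret is at least $\epsilon\lfloor T/M\rfloor/2$ on $\mathcal G^c$ in model $0$, and on $\mathcal G$ in model $i$. One of the two models thus has expected regret at least $\epsilon\lfloor T/M\rfloor/8$. Since $M\le\epsilon^2Q$, the theorem follows. □

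## C. Auxiliary results

### C.1. Proof of Lemma 1

For (a), the segment from $q'$ to $q$ contains no point of gap zero. It is covered by the disjoint, relatively open sets on which a given prediction is uniquely optimal, so it lies in one of them.

For (b), let $b$ be optimal at $q$. Then
$$\mathrm{reg}(a,q)\le\langle C_a-C_b,q-q'\rangle\le\sqrt K\,\|q-q'\|\le\epsilon .$$
If $\mathrm{reg}(a,q)>0$, then $\mathrm{gap}(q)\le\mathrm{reg}(a,q)\le\epsilon$.

For (c), the points of gap zero lie on at most $K^2$ hyperplanes of the affine hull of $\Delta$. The part of $\Delta$ within $4\alpha$ of one hyperplane fits in a box with one side $8\alpha$ and $K-2$ sides of length $2$. Cut each box into cubes of side $w/\sqrt K$, and assign each point to one cube that contains it. □

### C.2. Proof of Lemma 3

For each $\beta\in\{1,1/2,\dots,\alpha_L\}$, fix a grid of cubes of diameter $\beta/4$ in $\mathbb R^K$. Keep the cubes that meet the ball of radius $\Lambda$.

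A predictor in $\mathcal F$ is specified by a matrix $V$ from an $(\alpha_L/8)$-net of the Frobenius ball of radius $\Lambda$, together with a list of at most $J_0$ cubes, each carrying a prediction. It outputs the prediction of the first listed cube containing $Vx$, or a default if there is none. We show that $J_0=O(L\alpha_L^{2-K})$ suffices, which gives the stated size of $\mathcal F$.

Let $V$ be the net point nearest to $U$. For $x$ in the unit ball, let $\beta(x)$ be the scale satisfying
$$\beta(x)\le\max\{\rho(p(x)),\alpha_L\}<2\beta(x).$$
List the cube of scale $\beta(x)$ that contains $Vx$, for every such $x$. For each listed cube, choose one point $x^\circ$ that gave rise to it, and attach a prediction optimal at $p(x^\circ)$. This defines $f^\circ$.

Points with $\beta(x)=\beta$ have $p(x)\in\Delta_\beta$. By Lemma 1(c) and (1), they fall into at most $c_K\beta^{2-K}$ sets, on each of which $Vx$ has diameter at most $2\beta/\gamma$. Each set gives rise to $O(1)$ cubes. Summing over the scales gives the bound on $J_0$.

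Finally, suppose that $f^\circ$ classifies $x$ using a cube with representative $x^\circ$ and scale $\beta=\beta(x^\circ)$. Then
$$\|p(x)-p(x^\circ)\|\le\|U(x-x^\circ)\|\le\beta/4+\alpha_L/4\le\beta/2 .$$
If $\rho(p(x^\circ))\ge\alpha_L$, then $\beta\le\rho(p(x^\circ))$, and the prediction is optimal at $p(x)$ by Lemma 1(a). Otherwise $\beta=\alpha_L\le\epsilon/\sqrt K$, and Lemma 1(b) applies. □
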